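# The Power Law of Jamming-Resistant Spectrum Access from Acknowledgements Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bandit-based anti-jamming protocols rest on the premise that acknowledgements (ACKs) give a sender and a receiver common information that the jammer lacks. We determine how much throughput this information can buy. We consider $n$ idle channels, reliable ACKs, no pre-shared secret, and a computationally unbounded jammer that blocks a fraction $\rho$ of the channels in each timeslot. Suppose that each node has one radio, that packets carry no coordination bits, and that the jammer learns where it hit a meeting of the two nodes. We prove that the optimal long-run throughput is $\Theta\big((1-\rho)n^{-\rho/(2-\rho)}\big)$, with explicit bounds that differ by a factor below 4 for all $n$ and $\rho$. For fixed $\rho$, uniform hopping and the bandit protocol of Wang, Ren, Ning and Hu guarantee only $O(1/n)$. We also show that the exponent persists up to a small constant times $\log n$ radios, while $\omega(\log n)$ radios asymptotically match an unlimited shared key. If the jammer instead hears the sender on the channels it jams, the single-radio optimum for fixed $\rho$ is $(1+o(1))\,e(1-\rho)^{2-\rho}n^{-\rho}$. All lower bounds come from explicit protocols, and all upper bounds hold for every protocol in the model.

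**Index Terms**—Anti-jamming, uncoordinated frequency hopping, secret correlation, multi-radio multi-channel.

## 1 Introduction

Frequency hopping protects a link when its two ends can predict each other and the jammer cannot predict them. Secondary users in a cognitive radio network often have no secret from which to derive a hopping sequence. Uncoordinated frequency hopping (UFH) [2] lets them hop independently, but two single-radio nodes then meet only once in $n$ timeslots on average. Wang, Ren, Ning and Hu [1] proposed that each node run a bandit algorithm driven by successful deliveries, so that the pair can coordinate through a history hidden from the jammer. They bound the regret of each node with the other node's actions held fixed. This leaves open a question about the premise of their design: *what is the largest throughput that the delivery history can support?*

Earlier methods that come close to coordinated hopping use the contents of packets. UFH carries a computationally secure key exchange [2], Dolev *et al.* establish keys over disrupted radio channels [3], and Emek and Wattenhofer obtain essentially full capacity against a scanning jammer by refreshing the hopping randomness through messages [4]. These results do not cover protocols that, like [1], use only the fact of delivery. The closest work in spirit is that of Gossner and Tomala [5], who characterize the value of a team in a repeated game by balancing the secret correlation it generates against the correlation it spends. Their team members observe one another's actions. Our nodes do not, and a failed timeslot can correlate them without giving them a common key. Extracting keys from ACKs was studied in [6], against an eavesdropper.

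To answer the question, we treat secrecy as a resource that hopping both consumes and produces. Our contributions, for the model of Section 2, are as follows.

- For one radio per node and the adaptive jammer of [1], we determine the optimal throughput within a factor of 4, with any number of coordination bits per packet (Theorem 1). With no such bits and half of the band jammed, the optimum is $\Theta(n^{-1/3})$, whereas UFH and the protocol of [1] guarantee $O(n^{-1})$.
- For the same jammer, a fixed jammed fraction and no coordination bits, we show that the polynomial loss disappears at $\Theta(\log n)$ radios (Theorem 2).
- For one radio, a fixed jammed fraction, no coordination bits and a jammer that hears the sender, we determine the asymptotic optimum including its leading constant (Theorem 3).

We borrow the entropy balance from [5], the renewal of a hopping secret from [4], conditional mutual information as a measure of secrecy from [7], [8], and the accounting of dependence from Hekstra and Willems [9]. To our knowledge, the throughput laws are new, as are the hopping rules and jamming strategies that establish them.

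## 2 Models and Assumptions

### 2.1 System Model and Assumptions

There are $n\ge2$ channels, labeled by $\mathbb Z_n$, and each node has $k\le n$ radios. In each timeslot, the sender and the receiver choose sets $A$ and $B$ of at most $k$ channels. Simultaneously, the jammer chooses a set $J$ of $k_j$ channels, where $1\le k_j<n$. We write
$$\rho=k_j/n,\qquad M=A\cap B,\qquad D=M\setminus J .$$
A packet is delivered on each channel of $D$, and both nodes learn $D$ through reliable ACKs. To isolate the effect of jamming, we assume that the primary users are idle.

The nodes have independent private coins and no shared secret. When $k=1$, we allow each packet a header of $b\ge0$ coordination bits, which the receiver reads on delivery and the jammer does not read. The nodes use no other observations. Unless stated otherwise $b=0$, which is the feedback used by the learning algorithm of [1].

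### 2.2 Threat Model and Assumptions

The jammer knows the protocol and has unlimited computing power. It cannot forge packets or ACKs. We distinguish two types by what they observe after each timeslot.

**Adaptive jammer.** As in [1], this jammer learns where it blocked a meeting of the two nodes. It observes $M\cap J$, whose elements we call *hits*. It may follow any strategy.

**Listening jammer.** This jammer hears the sender on the jammed channels but cannot detect the receiver. It observes $A\cap J$ and may also follow any strategy.

The *throughput* over $T$ timeslots is $\frac1T\mathbb E\sum_t|D_t|$. Entropies are in nats, and $h$ is the binary entropy function. In statements about large $n$, we first let $T\to\infty$ and then let $n\to\infty$ with $\rho$ in a fixed closed subinterval of $(0,1)$.

## 3 Vulnerability Analysis of Bandit-Based Spectrum Access

Single-radio UFH has throughput $(1-\rho)/n$. For fixed $\rho$, the protocol of [1] guarantees no better order, because its weights move slowly enough for the jammer to measure them.

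**Proposition 1:** Fix $n$ and $k_j$. Let both nodes run Algorithm 1 of [1] with one radio, sensing probability 1, a fixed confidence level, and the parameters prescribed there. Some adaptive jammer holds the throughput to $1/(4k_j)+o(1)$ as $T\to\infty$.

*Proof:* A node selects channel $i$ with probability $p_i=(1-\gamma)w_i/W+\gamma/n$, where $W=\sum_iw_i$, and then multiplies each $w_i$ by $e^{\eta g'_i}$. Here $\gamma=2\eta n$ and $\eta,\beta=O(T^{-1/2})$. The virtual rewards satisfy $0\le g_i'\le(1+\beta)/p_i$ and $\sum_ip_ig_i'\le1+n\beta$. For large $T$ we have $\eta g_i'\le1$, so the relative increase of $W$ is at most $2\eta(1+n\beta)/(1-\gamma)$. Thus the sender's distribution $p$ and the receiver's distribution $q$ move by $O(T^{-1/2})$ per timeslot.

Divide time into windows of length $\lceil T^{1/4}\rceil$. Within a window, each meeting probability $x_i=p_iq_i$ changes by $o(1)$. The jammer first covers each channel for $\lceil T^{1/8}\rceil$ timeslots. By Azuma's inequality, its hit frequencies estimate all $x_i$ within $o(1)$, with probability $1-o(1)$. For the rest of the window it jams the $k_j$ channels with the largest estimates.

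Sort the $x_i$ in decreasing order and put $\tau=\sqrt{x_{k_j}}$. Since $\sum_i\sqrt{x_i}\le1$ by Cauchy–Schwarz, we have $\sum_{i>k_j}x_i\le\tau(1-k_j\tau)\le1/(4k_j)$. □

## 4 Jamming-Resistant Spectrum Access from Acknowledgements

### 4.1 Scheme Overview

Suppose that a secret key selects $m$ channels in each timeslot and that the nodes hop independently among them. They meet once in $m$ timeslots on average. The time of a meeting and its position among the $m$ channels carry about $2\ln m$ nats of fresh randomness. A fraction $\rho$ of the meetings are hits, and each hit shows the jammer a time and a channel, or about $\ln(nm)$ nats.

This suggests that the key can be renewed indefinitely when $2\ln m>\rho\ln(nm)$, that is, when $m>n^{\rho/(2-\rho)}$. We will prove that this balance gives the optimal order over all protocols.

### 4.2 Problem Formulation

**Definition 1:** Let $V_T$ be the largest throughput over $T$ timeslots that a protocol guarantees against every adaptive jammer, and let $V=\lim_TV_T$. Define $V^{\rm lis}$ in the same way for listening jammers.

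The limits exist because restarting a protocol shows that $TV_T$ is superadditive. Uniformly random jamming bounds both by $(1-\rho)k$, which is the throughput attainable with an unlimited shared key.

**Definition 2:** A *hopping rule* tells each node how to act in one timeslot, given fresh private coins and a common uniform symbol $S\in\mathbb Z_n$. Let $F$ consist of $D$ and the delivered header, if any, and let $O$ be the jammer's observation. The *rate* and the *surplus* of the rule are
$$v=\min_J\mathbb E|D|,\qquad \Delta=\min_J\big[H(S,F\mid O)-\ln n\big],$$
where the minima are over fixed jamming sets.

By the chain rule,
$$H(S,F\mid O)-\ln n=H(F,O\mid S)-H(O)=H(F\mid S,O)-I(S;O).\tag{1}$$

### 4.3 Our Construction

Algorithm 1 turns a rule with positive surplus into a protocol. The nodes do not know which key symbols have leaked, so they hash all used symbols together with the feedback.

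---

**Algorithm 1** Hopping with a Self-Renewing Key.

**Input:** $T$ and a hopping rule with $\Delta>0$. Put $L=\lceil\ln^2T\rceil$ and $\ell=\lceil L(\ln n+\Delta/4)/\ln2\rceil$.

**Initialization:** Generate $O(L)$ common bits. For each bit, run single-radio UFH for $L$ timeslots and take the parity of the number of deliveries. Use the bits as an $\ell$-bit key and as the seed of a binary Toeplitz hash function $f$ with $\ell$-bit outputs.

**For** each block of $L$ timeslots

1. Reduce the key modulo $n^L$ to obtain $(S_1,\dots,S_L)\in\mathbb Z_n^L$.
2. In timeslot $t$ of the block, follow the rule with symbol $S_t$ and record $R_t=(S_t,F_t)$.
3. Replace the key by $f(R_1,\dots,R_L)$, using a fixed-length binary encoding of the records.

**End**

---

We use the leftover hash lemma in the following standard form [10], [11]. Let $f$ be drawn from a universal family with $\ell$-bit outputs, independently of $(R,Z)$. Suppose that $P(R\mid Z)\le e^{-\chi}$ except with probability $\epsilon$. Then $(f,f(R),Z)$ is within total variation distance $\epsilon+(2^\ell e^{-\chi})^{1/2}$ of the triple in which $f(R)$ is replaced by independent uniform bits.

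**Lemma 1:** For either type of jammer, if a rule has surplus $\Delta>0$ and rate $v$, then Algorithm 1 guarantees throughput at least $v-o(1)$ as $T\to\infty$.

*Proof:* The nodes always hold the same seed and key. Call this pair *ideal* if it is uniform and independent of the jammer's view. All constants below are independent of the jammer's strategy.

Given the jammer's view after initialization, the delivery indicators are independent. Their parameters $\tau_t$ are $0$ when $O_t\ne\emptyset$, and otherwise $(1-\rho)/(n-\rho)$ or $1/n$, according to the type of jammer. Thus $\tau_t\le1/2$, and the mean of $\tau_t$ given the past is $(1-\rho)/n$. The bias $\prod_t(1-2\tau_t)$ of each parity therefore has expectation $(1-2(1-\rho)/n)^L$. Hence the initial pair is within $e^{-\Omega(L)}$ of ideal.

Suppose that a block starts with an ideal pair. At a cost of at most $n^L2^{-\ell}\le e^{-L\Delta/4}$ in total variation, we may take the $S_t$ to be independent and uniform. Then $S_t$ is independent of $J_t$, so each timeslot delivers at least $v$ packets in expectation.

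Let $P_J$ be the one-timeslot law of the rule under $J$, and let $Z$ be the jammer's view after the block. Since $J_t$ depends only on the jammer's earlier view and its coins,
$$-\ln P(R_1,\dots,R_L\mid Z)=\sum_{t=1}^L-\ln P_{J_t}(R_t\mid O_t).$$
The summands are bounded, and each has mean at least $\ln n+\Delta$ given the past. By Azuma's inequality, the sum is at least $L(\ln n+\Delta/2)$ except with probability $e^{-\Omega(L)}$. The seed is not used before step 3, so it is independent of the records and of $Z$. By the leftover hash lemma, the same seed and the new key are within $e^{-\Omega(L)}$ of ideal.

The errors over all blocks sum to at most $Te^{-\Omega(L)}=o(1)$, and initialization takes $O(L^2)=o(T)$ timeslots. □

### 4.4 Theoretical Analysis

For the upper bounds, fix an arbitrary protocol. As the horizon is finite, we may take the private coins to be finite-valued and drawn at the start. Let $X$ and $Y$ be the views of the sender and the receiver, including their coins. The adaptive jammers below keep a record $Z$ of their past sets $J$ and of *some* of their hits. They choose $J$ from $Z$ and fresh coins. We track the potential
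$$\Phi=I(X;Y\mid Z),$$
which starts at zero and is never negative.

**Lemma 2:** Condition on $Z$ and $J$. Suppose that the jammer records a subset $O\subseteq M\cap J$, possibly selected with fresh coins, and put $N=D\cup O$. Then the increase of $\Phi$ is at most the average, over $Z$ and $J$, of
$$H(N\mid A)+H(N\mid B)-H(O)+\mathbb P(D\ne\emptyset)\,b\ln2 .$$

*Proof:* Given $Z$, the set $J$ is independent of $(X,Y)$, so recording it leaves $\Phi$ unchanged. Given $J$, the variables $N$ and $(D,O)$ determine each other. Ignoring the header, the new potential is
$$I(X,D;Y,D\mid O)=H(N)-H(O)+I(X;Y\mid N).$$
The chain rule gives
$$I(X;Y\mid N)-I(X;Y)=I(X;N\mid Y)-I(X;N)\le H(N\mid Y)+H(N\mid X)-H(N).$$
We combine these relations and use that $A$ and $B$ are functions of $X$ and $Y$, respectively. Adding the delivered header to the receiver's view raises the potential by at most its entropy given $D$, which is at most $\mathbb P(D\ne\emptyset)\,b\ln2$. □

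**Theorem 1:** Let $k=1$ and $\mu=\big(n^{\rho}\,2^{-(1-\rho)b}\big)^{1/(2-\rho)}$. For all $n$, $k_j$ and $b$, the optimal throughput against adaptive jammers satisfies
$$\frac{1-\rho}{\max\{2,\lceil\mu\rceil\}}\ \le\ V\ \le\ (1-\rho)\min\Big\{1,\frac e\mu\Big\}.$$
The upper bound also holds for every $V_T$. The ratio of the two bounds is less than 4.

*Proof:* Put $\phi(u)=-(1-u)\ln(1-u)$, and for $s\in[0,1]$ define
$$\begin{aligned}G(s)&=2h(s)-h(\rho s)-\rho s\ln k_j+(1-\rho)s\,b\ln2\\&=(2-\rho)\,s\ln\frac1{\mu s}+2\phi(s)-\phi(\rho s).\end{aligned}\tag{2}$$

We first prove the lower bound. Let $m=\max\{2,\lceil\mu\rceil\}\le n$ and $s=1/m$. Each node chooses a channel uniformly from $\{S,\dots,S+m-1\}$, and the header is uniform. A meeting occurs on each channel with probability $s/n$. For every $J$, the rate is therefore $(1-\rho)s$, and
$$H(O)=h(\rho s)+\rho s\ln k_j,\qquad H(F,O\mid S)=h(s)+s\ln m+(1-\rho)s\,b\ln2 .$$
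By (1) and (2), the surplus is
$$G(s)-\phi(s)=(2-\rho)s\ln(m/\mu)+\phi(s)-\phi(\rho s).$$
This is positive because $m\ge\mu$ and $\phi$ is strictly increasing on $[0,1/2]$. Lemma 1 gives the lower bound.

For the upper bound, the jammer computes $x_i=\mathbb P(M=\{i\}\mid Z)$ and jams the $k_j$ channels with the largest values. The conditional probability of a delivery is $d=\sum_{i\notin J}x_i$. Put $s=d/(1-\rho)$. Every jammed channel satisfies $x_i\ge d/(n-k_j)=s/n$. The jammer records a hit on channel $i$ with probability $s/(nx_i)$ and otherwise forgets it.

As a result, $O=\{i\}$ has probability exactly $s/n$ for every $i\in J$. Hence
$$H(O)=h(\rho s)+\rho s\ln k_j,\qquad \mathbb P(N\ne\emptyset)=d+\rho s=s .$$
In particular, $s\le1$. Given $A$, the set $N$ is determined by whether it is empty, so $H(N\mid A)\le h(s)$. The same holds for $B$. By Lemma 2, the potential increases by at most $\mathbb E\,G(s)$.

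The function $G$ is concave, since
$$G''(s)=-\frac2{s(1-s)}+\frac{\rho}{s(1-\rho s)}<0 .$$
Let $\bar s$ be the time average of $\mathbb E s$, so that the throughput is $(1-\rho)\bar s$. Summing the increments and applying Jensen's inequality gives $G(\bar s)\ge0$. Concavity of $\phi$ gives $\phi(\rho s)\ge\rho\phi(s)$, and also $\phi(s)\le s$. Thus (2) yields
$$G(s)\le(2-\rho)\,s\ln\frac e{\mu s},$$
and so $\bar s\le\min\{1,e/\mu\}$.

Finally, the ratio of the bounds is at most 3 when $\mu\le3$ and at most $4e/3<4$ otherwise. □

**Discussions.** Some channel is unjammed in at least $(1-\rho)T$ timeslots. So when $\mu>e$, every protocol suffers linear regret relative to the best fixed *common* channel, although each node's individual regret can be sublinear [1]. Theorem 1 also prices the header. For fixed $\rho$, the throughput stays bounded away from zero exactly when $b\ge\frac{\rho}{1-\rho}\log_2n-O(1)$.

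With several radios, the pattern of deliveries within one timeslot is a further source of secrecy. The next theorem shows that this source changes the exponent only at $\Theta(\log n)$ radios.

**Theorem 2:** Let $b=0$, and let each node have $k$ radios. Against adaptive jammers:

(a) If $1\le k\le\frac12\rho(1-\rho)\log_2n$, then $V=n^{-\rho/(2-\rho)+o(1)}$ as $n\to\infty$.

(b) If $0<\epsilon\le\frac12$ and $(1-\rho)k\,h(\epsilon)>\ln n$, then $V\ge(1-\epsilon)(1-\rho)k$.

In particular, $V\ge(1-\rho)k/2$ when $k>\frac{\log_2n}{1-\rho}$, and $V=(1-o(1))(1-\rho)k$ when $k/\log n\to\infty$.

*Proof:* For (b), the receiver listens on $\{S,\dots,S+k-1\}$, and the sender transmits on each of these channels independently with probability $1-\epsilon$. For every $J$, an expected $(1-\rho)k$ of them are unjammed. The rate is $(1-\epsilon)(1-\rho)k$, and $H(F\mid S,O)=(1-\rho)k\,h(\epsilon)$. Since $I(S;O)\le\ln n$, the surplus is positive by (1), and Lemma 1 applies.

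The lower bound in (a) follows from Theorem 1 by using one radio. For the upper bound, condition on $Z$ and number the channels so that the probabilities $x_i=\mathbb P(i\in M\mid Z)$ are nonincreasing. Put $w=\lfloor n/\ln^3n\rfloor$ and $g_0=w\lceil2\ln n\rceil$. Choose a multiple $g$ of $w$ with $0\le g<g_0$ and $x_{g+w+1}\ge x_{g+1}/e$. If none exists, take $g=g_0$, in which case $x_{g+1}\le n^{-2}$. In both cases $g=o(n)$.

The jammer blocks the first $g$ channels and a uniformly random set of $k_j-g$ others. It records only the hits on those others. Then $N=M\cap\{g+1,\dots,n\}$, which is independent of $J$. Let
$$\sigma=\mathbb P(N\ne\emptyset),\qquad \sigma_2=\mathbb P(|N|\ge2),\qquad \sigma_*=\max\{\sigma,1/n\}.$$
If $g<g_0$, then $k\sigma\ge\mathbb E|N|\ge wx_{g+1}/e$. So in both cases $x_{g+1}\le\sigma_*(\ln^5n)/n$ for large $n$.

Given $J$, each nonempty value of $O$ has probability at most $x_{g+1}$. Among the channels beyond $g$, the random set covers a given channel with probability $\rho-o(1)$, and at least one of two given channels with probability at least $2\rho-\rho^2-o(1)$. Therefore
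$$H(O\mid J)\ge\rho\sigma\ln\frac n{\sigma_*}+\rho(1-\rho)\sigma_2\ln n-\sigma\cdot o(\ln n).$$
On the other hand, we can describe $N$ by stating whether it is empty, a singleton or larger, and then identifying it inside $A$. This gives
$$H(N\mid A)\le h(\sigma)+\sigma\ln(2k)+\sigma_2k\ln2,$$
and the same bound holds for $B$.

By the assumption on $k$, the terms in $\sigma_2$ contribute at most zero to the bound of Lemma 2. The conditional expected number of deliveries satisfies $d\le k\sigma$. Hence the conditional increment of $\Phi$, plus $d/k$, is at most
$$\sigma\Big[2\ln\frac1\sigma-\rho\ln\frac n{\sigma_*}+o(\ln n)\Big].$$
This is $O((\ln n)/n)$ for $\sigma<1/n$. Its maximum over $\sigma\ge1/n$ is at most $n^{-\rho/(2-\rho)+o(1)}$. All error terms are uniform in $Z$, so summing over time gives $V\le k\,n^{-\rho/(2-\rho)+o(1)}$. Since $k=n^{o(1)}$, this proves (a). □

## 5 Defending Against the Listening Jammer

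A listening jammer learns about the key even in timeslots where the nodes miss each other. Both the best rule and the exponent change.

**Theorem 3:** Let $k=1$ and $b=0$. As $n\to\infty$ with $\rho$ bounded away from 0 and 1,
$$V^{\rm lis}=(1+o(1))\,e\,(1-\rho)^{2-\rho}\,n^{-\rho}.$$

### 5.1 The Proposed Construction

The receiver always listens on channel $S$. The sender transmits on $S$ with probability $\alpha=\Theta(n^{-\rho})$. Otherwise it sends a *decoy*, using each other channel with probability $\nu=(1-\alpha)/(n-1)$.

*Proof of the lower bound:* Fix $J$. The rate is $(1-\rho)\alpha$. Note that $1/n=o(\alpha)$ and $k_j\nu=\rho+O(\alpha)$. Given $(S,O)$, a delivery is possible only if $S\notin J$ and $O=\emptyset$. Thus
$$H(F\mid S,O)=(1-\rho)(1-k_j\nu)\,h\Big(\frac{\alpha}{1-k_j\nu}\Big)=(1-\rho)\alpha\Big[\ln\frac{e(1-\rho)}\alpha+o(1)\Big].$$

With probability $\rho$ the jammer hears a transmission. Its posterior on $S$ then gives mass $\alpha$ to that channel and $\nu$ to every other. Otherwise the posterior gives mass $k_j\nu$ to $J$ and is uniform on $J$ and on its complement, so its divergence from the prior is $O(\alpha^2)$. Hence
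$$I(S;O)=\rho\big[\alpha\ln(\alpha n)+(1-\alpha)\ln(\nu n)\big]+O(\alpha^2)=\rho\alpha\Big[\ln\frac{\alpha n}e+o(1)\Big].$$

By (1), the surplus is $\alpha[\ln(\alpha_0/\alpha)+o(1)]$, where $\alpha_0=e(1-\rho)^{1-\rho}n^{-\rho}$. For any fixed $\epsilon\in(0,1)$, it is positive at $\alpha=(1-\epsilon)\alpha_0$ when $n$ is large. Lemma 1 completes the proof. □

### 5.2 A Matching Upper Bound

We now weight the common history and the remaining dependence between the nodes differently. Let $U$ and $W$ be the coins of the sender and the receiver, and let $C$ be the history of deliveries. Let $Z$ record all past sets $J$ and observations $O=A\cap J$. Define
$$\Psi=H(C\mid Z)+\lambda I(U;W\mid C,Z),\qquad \kappa=\frac1{1-\rho},\quad\lambda=3\kappa,\quad\Lambda=\lambda+1 .$$
Like $\Phi$, this potential starts at zero and is never negative.

*Proof of the upper bound:* Condition throughout on a value of $Z$. Let $p_i$, $q_i$ and $x_i$ be the probabilities, given $C$, of $A=\{i\}$, $B=\{i\}$ and $M=\{i\}$. Write $\mathbb E$ for the average over $C$, and put $\bar p_i=\mathbb Ep_i$ and $a=\sum_i\bar p_i\le1$. All error terms below are uniform in the protocol, the timeslot, $Z$ and $C$.

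*Step 1: the jamming strategy.* Put $\delta=1/\ln n$ and $y_i=\bar p_i+\delta/n$. Call channel $i$ *heavy* if $y_i>(\ln^2n)/n$, and *light* otherwise. There are at most $2n/\ln^2n$ heavy channels. Assign the jamming probability $\pi_i=1$ to heavy channels and $\pi_i=\theta/\ln(1/y_i)$ to light channels, where $\theta$ is chosen so that $\sum_i\pi_i=k_j$.

On light channels $\ln(1/y_i)=(1+o(1))\ln n$, and the mean of $\pi_i$ is $\rho'=\rho-O(\ln^{-2}n)$. So $\pi_i=\rho+o(1)$ on these channels. The function $1/\ln(1/y)$ is increasing and concave on $(0,e^{-2})$, and the light $y_i$ have mean at most $(a+\delta)/n$. Jensen's inequality gives $\theta\ge\rho'\ln\frac n{a+\delta}$. Consequently, every light channel satisfies
$$y_i^{\pi_i}=e^{-\theta}\le(1+o(1))\Big(\frac{a+\delta}n\Big)^{\rho}.\tag{3}$$

To draw $J$, place half-open intervals of lengths $\pi_i$ consecutively in $[0,k_j)$, in decreasing order of $\bar p_i$. Choose $\xi$ uniformly in $[0,1)$, and jam the channels whose intervals meet $\xi+\mathbb Z$. This selects exactly $k_j$ channels, with marginals $\pi_i$. The number selected from any prefix is at least its total length minus one, and all heavy channels are selected. Summation by parts over the light channels gives
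$$\sum_{i\in J}\bar p_i\ge\sum_i\pi_i\bar p_i-\frac{\ln^2n}n\ge\rho a-o(1).$$
Thus $r_J:=1-\sum_{i\in J}\bar p_i\le r$ for every possible $J$, where $r=1-\rho a+o(1)$ does not depend on $J$.

*Step 2: the increment of $\Psi$.* Fix $J$ and put $d_J=\sum_{i\notin J}\mathbb Ex_i$. The first term of $\Psi$ changes by $H(D,O\mid C)-H(O)$. At most one of $D$ and $O$ is nonempty. By concavity of $-u\ln u$, the empty outcomes contribute at most
$$-(r_J-d_J)\ln(r_J-d_J)+r_J\ln r_J\le d_J\ln(er).$$
The change in the first term is therefore at most
$$\sum_{i\notin J}\mathbb E\,x_i\ln\frac{er}{x_i}-\sum_{i\in J}\mathbb E\,p_i\ln\frac{p_i}{\bar p_i}.\tag{4}$$
The quantity $p_i\ln(p_i/\bar p_i)-p_i+\bar p_i$ is nonnegative and is at least $p_i\ln(p_i/(ey_i))$. Writing $\ln^+=\max\{\ln,0\}$, we obtain
$$\mathbb E\,p_i\ln\frac{p_i}{\bar p_i}\ge\mathbb E\,p_i\ln^+\frac{p_i}{ey_i}.\tag{5}$$

The mutual information in $\Psi$ changes by
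$$\begin{aligned}I(W;D,O\mid U,C)-I(W;D,O\mid C)&\le H(D\mid A,C)-I(B;D\mid C)\\&\le\sum_{i\notin J}\mathbb E\big[p_i\,h(x_i/p_i)+x_i\ln q_i\big].\end{aligned}\tag{6}$$
For the last inequality, note that $D=\{i\}$ forces $B=\{i\}$. The posterior of $B$ then has divergence $\ln(1/q_i)$ from its prior, while the outcome $D=\emptyset$ contributes a nonnegative divergence.

Add (4), $\lambda$ times (6), and $\kappa d_J$. Channels with $p_i=0$ contribute nothing. For the others, put $u=x_i/p_i\in[0,1]$ and $Q_i=e^{1+\kappa}rq_i^\lambda$. An unjammed channel contributes
$$p_i\Big[u\ln\frac{Q_i}{p_i}+u\ln\frac1u+\lambda h(u)\Big]\le\Lambda p_i\ln\Big(1+(Q_i/p_i)^{1/\Lambda}\Big).$$
Here we used $u\ln(1/u)\le h(u)$ and $\max_u[uz+h(u)]=\ln(1+e^z)$. Now apply (5) and average over $J$. The increment of $\Psi$, plus $\kappa$ times the probability of a delivery, is at most $\mathbb E\sum_if_i$, where
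$$f_i=(1-\pi_i)\Lambda p_i\ln\Big(1+(Q_i/p_i)^{1/\Lambda}\Big)-\pi_ip_i\ln^+\frac{p_i}{ey_i}.$$

*Step 3: summing over channels.* Heavy channels have $f_i\le0$. We divide the light channels into two cases.

*Case 1: $p_i\le y_i\ln n$.* Then $p_i\le(\ln^3n)/n$, and $\ln(1+z)\le z$ gives $f_i\le O\big((p_iq_i)^{\lambda/\Lambda}\big)$. Since $\sum_iq_i^{\lambda/\Lambda}\le n^{1/\Lambda}$, these channels contribute at most $O\big(n^{-(\lambda-1)/(\lambda+1)}\ln^3n\big)$. This is $o(n^{-\rho})$, because $\frac{\lambda-1}{\lambda+1}\ge\rho+\frac{1-\rho}3$.

*Case 2: $p_i>y_i\ln n$.* We need only consider $f_i>0$. Then
$$\Lambda\ln\big(1+(Q_i/p_i)^{1/\Lambda}\big)\ge\pi_i(\ln\ln n-1),$$
so $Q_i/p_i\to\infty$ uniformly, and the left side equals $\ln(Q_i/p_i)+o(1)$. Using $p\ln(c/p)\le c/e$, we get
$$f_i\le p_i\ln\frac{(1+o(1))\,Q_i^{1-\pi_i}(ey_i)^{\pi_i}}{p_i}\le(1+o(1))\,(e^\kappa r)^{1-\pi_i}\,y_i^{\pi_i}\,q_i^{\lambda(1-\pi_i)} .$$
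For large $n$ we have $\lambda(1-\pi_i)\ge1$, so the last factor is at most $q_i$. Also $\kappa(1-\pi_i)=1+o(1)$, and $r$ is bounded away from zero.

Combining the two cases with (3) and $\sum_iq_i\le1$ gives
$$\sum_if_i\le\big[e(1-\rho a)^{1-\rho}a^\rho+o(1)\big]n^{-\rho}\le\big[e(1-\rho)^{1-\rho}+o(1)\big]n^{-\rho},$$
since $(1-\rho a)^{1-\rho}a^\rho$ is increasing on $[0,1]$. Finally, average over $Z$, sum over time, use $\Psi\ge0$, and divide by $\kappa T$. □

**Discussion.** Since $\rho>\rho/(2-\rho)$, hearing the sender is more damaging in a wide band than learning the outcome of every jamming attempt. This is notable because [1] regards the latter ability as nearly impossible to implement, whereas the former requires only detecting transmissions on the jammed channels.

## 6 Numerical Results

Table 1 evaluates the long-run bounds for $k=1$, $b=0$ and the adaptive jammer. The entries are rounded values of the proved formulas. With 1000 channels of which 500 are jammed, Algorithm 1 achieves 100 times the throughput of UFH, and no protocol in the model improves on it by more than a factor of $e$. These figures exclude the start-up cost, which depends on $n$ and which we have not optimized.

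**Table 1.** Guaranteed packets per timeslot.

| $n$ | $k_j$ | UFH | Protocol of [1], at most | Algorithm 1 | Any protocol, at most |
|---|---|---|---|---|---|
| 64 | 32 | 0.0078 | 0.0078 | 0.125 | 0.340 |
| 1000 | 200 | 0.0008 | 0.00125 | 0.267 | 0.800 |
| 1000 | 500 | 0.0005 | 0.0005 | 0.050 | 0.136 |
| 1000 | 800 | 0.0002 | 0.00031 | 0.002 | 0.0054 |

## 7 Conclusion

We asked how much throughput a sender and a receiver can obtain when their only common secret is the history of their deliveries. With idle channels, reliable ACKs, one radio per node and a fixed jammed fraction $\rho$, the optimum decays as $n^{-\rho/(2-\rho)}$ against the adaptive jammer and as $n^{-\rho}$ against the listening jammer. Against the adaptive jammer, logarithmically many header bits or radios are necessary and sufficient to remove the polynomial loss. The leading constant in Theorem 1, the exact location of the transition in Theorem 2, and the effects of primary-user traffic and lost ACKs remain open.
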